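# When Does UCB1 Explore? Exact Per-Step Regret and Satisficing Without a Satisfaction Level

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the probability that UCB1 plays a given suboptimal arm at a given step $t$. Suppose that the optimal arm is unique and its reward is not constant. For an arm with gap $\Delta_i$ and a regular reward density, we show that this probability is asymptotic to $2/(\Delta_i^2t)$. For unit-variance Gaussian rewards, UCB1 therefore meets the Lai–Robbins bound step by step. This fails for every arm with finitely many reward values. Such an arm is eventually played only on a deterministic set of steps of density zero, where the probability reaches $t^{-1/2+o(1)}$.

These results determine the satisficing regret of UCB1 as defined by Michel, Hajiabolhassan and Ortner. It is bounded at every level below the optimal mean, with one degenerate exception that we characterize. As the level approaches the optimal mean, it is asymptotically twice as large for Bernoulli rewards as for Gaussian rewards with the same gaps. Adding noise to the observations removes this factor.

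## 1 Introduction

Regret bounds tell us how often a bandit algorithm explores, but not when. The timing matters if each step serves a different person. A patient who arrives at step $t$ is interested in the expected reward of that step, and a good average over all patients is no guarantee for her.

The *satisficing regret* of Michel et al. (2023) captures this concern. It adds up, over all steps, the shortfall of the expected reward below a satisfaction level $S$. Michel et al. design algorithms that use $S$ to keep this sum bounded. They remark that UCB1 cannot do so, because it never stops exploring. That remark is correct if the shortfall is taken before the expectation, as it is in their proofs. In their definition, however, the expectation comes first. Exploration then costs nothing once it is sufficiently unlikely at each single step.

We therefore ask whether UCB1 satisfices at all levels simultaneously, without being told any of them, and at what cost. Cumulative regret bounds cannot decide this, as UCB1 is deterministic and might explore at predictable times. The answer depends on a feature that is invisible in the leading term of the classic regret: whether the rewards are continuous or discrete.

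### 1.1 Setting

There are $K\ge2$ arms. The $m$-th play of arm $j$ gives reward $X_{j,m}$. All rewards are independent, and those of arm $j$ are identically distributed with mean $\mu_j$ and
$$\mathbb E\,e^{\lambda(X_{j,1}-\mu_j)}\le e^{\lambda^2/2}\qquad(\lambda\in\mathbb R).$$
We write $\Sigma_{j,n}=X_{j,1}+\dots+X_{j,n}$. The arm played at step $t$ is $A_t$, and $n_j(t)$ counts the plays of arm $j$ in the first $t$ steps. Throughout, there is a unique optimal arm $*$. We set
$$\Delta_j=\mu_*-\mu_j,\qquad \Delta=\min_{j\ne *}\Delta_j,\qquad \Lambda=\sum_{j\ne *}\frac{2}{\Delta_j}.$$

The *per-step regret* is $\rho_t=\mu_*-\mathbb E[\mu_{A_t}]$, and the classic regret is $R_T=\sum_{t\le T}\rho_t$. For a level $S=\mu_*-\varepsilon$ with $\varepsilon>0$, the *$S$-regret* is
$$R_T^S=\sum_{t=1}^T\max\{S-\mathbb E[\mu_{A_t}],0\}=\sum_{t=1}^T(\rho_t-\varepsilon)^+ .$$
Its limit in $T$ is $R^S_\infty$. We also consider the last unsatisfactory step, $T_S=\sup\{t:\rho_t>\varepsilon\}$.

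We call an arm

- *noisy* if its reward is not almost surely constant, and *deterministic* otherwise;
- *discrete* if its reward takes finitely many values;
- *smooth* if its reward has a density $p$ that is continuous almost everywhere and satisfies $p(x)\le Ce^{-cx^2}$.

Gaussian and uniform arms are smooth. Here and below, $c,C>0$ may change from line to line. These constants, and those in $O(\cdot)$, may depend on the instance.

### 1.2 Related Work

Michel et al. (2023) and Feng et al. (2025) give algorithms with bounded satisficing regret when $S$ is known. Their bounds hold for $\sum_t\mathbb E(S-\mu_{A_t})^+$, which dominates $R^S_T$ by Jensen's inequality. The view of $\mathbb E[\mu_{A_t}]$ as the value offered to the $t$-th individual also underlies the Nash regret of Barman et al. (2023).

Per-step bounds are known for some randomized algorithms. Auer et al. (2002) obtain order $1/t$ for a randomized greedy rule tuned with a lower bound on the gap. Zhan et al. (2025) obtain this order for Tsallis-INF, without a sharp constant. Liu et al. (2024) show that optimistic algorithms fail a stronger, pathwise last-iterate requirement.

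The most precise results for UCB1 concern the counts $n_j(T)$. Fan & Glynn (2022) prove a strong law and a central limit theorem by renewal arguments, and Han et al. (2024) give precise regret formulas. The closest work to ours is Boone (2023), who shows for Bernoulli rewards that UCB explores in bursts, whose lengths are governed by a random walk. We are not aware of earlier asymptotics for $\mathbb P(A_t=i)$ under UCB1.

The last part of our main proof follows the approach of Woodroofe (1976) to first passage over curved boundaries. In the proof of Theorem 3 we use the argument of Jarník (1926) for counting lattice points on a convex curve.

## 2 The Smooth Case

### 2.1 Algorithm UCB1

The index of arm $j$ at step $s$, given $n$ samples, is
$$U_j(n,s)=\frac{\Sigma_{j,n}}{n}+\sqrt{\frac{2\ell(s)}{n}} .$$
Here $\ell(s)=\log s$ as in Auer et al. (2002), or $\ell(s)=\log(1+s\log^2s)$ as in Michel et al. (2023). In both cases $\ell$ is increasing, $\ell(s)\ge\log s$ for $s\ge3$, $s\ell'(s)\to1$, and $\ell''(s)=O(s^{-2})$.

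> **Algorithm 1: UCB1**
> 1. Play each arm once.
> 2. At each step $s>K$, play an arm $j$ maximizing $U_j(n_j(s-1),s)$. Among several maximizers, take the first in a fixed order.

All statements refer to this algorithm unless we say otherwise.

### 2.2 Regret Bound

Our main result is a local version of the asymptotic formula $\mathbb E\,n_i(T)\sim2\log (T)/\Delta_i^2$.

**Theorem 1.** *If the optimal arm is noisy and the suboptimal arm $i$ is smooth, then*
$$\lim_{t\to\infty}t\,\mathbb P(A_t=i)=\frac{2}{\Delta_i^2}.$$

The proof is in Appendix A. If all arms are smooth, then $\rho_t\sim\Lambda/t$, and summing gives the following.

**Corollary 1.** *If all arms are smooth, then as $\varepsilon=\mu_*-S\to0$,*
$$R^S_\infty\sim\Lambda\log\frac1\varepsilon\qquad\text{and}\qquad T_S\sim\frac{\Lambda}{\varepsilon}.$$

**Lower bounds.** For Gaussian rewards, neither constant can be improved by a consistent algorithm that is not given $S$.

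**Proposition 1.** *Consider an algorithm that does not use $S$ and has $R_T=o(T^a)$ for every $a>0$ on every unit-variance Gaussian instance. On each such instance,*
$$\liminf_{\varepsilon\to0}\frac{R^S_\infty}{\log(1/\varepsilon)}\ge\Lambda\qquad\text{and}\qquad\limsup_{\varepsilon\to0}\varepsilon T_S\ge\Lambda .$$

*Proof.* By Lai & Robbins (1985), $\liminf R_T/\log T\ge\Lambda$. The first claim follows from $R^S_\infty\ge R_T-\varepsilon T$ with $T=\lfloor1/\varepsilon\rfloor$. If $\varepsilon T_S\le\Lambda'<\Lambda$ for all small $\varepsilon$, then $\rho_t\le\Lambda'/t$ for all large $t$, contradicting the same bound. ∎

**Comparison to other bounds.** As $\varepsilon\to0$, the bounds of Michel et al. (2023) grow like $1/\varepsilon^2$, and the main bound of Feng et al. (2025) grows like $1/\varepsilon$ up to logarithms. Those bounds are non-asymptotic and hold for the stronger notion of regret. When $S$ is known, the dependence on $\varepsilon$ can be avoided altogether by adapting an algorithm of Garivier et al. (2019). Corollary 1 concerns a single algorithm that serves all levels and keeps its logarithmic classic regret.

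## 3 The General Case

### 3.1 The Timetable of a Discrete Arm

Intuitively, the index of an idle arm rises slowly until it meets the index of the optimal arm, which is close to $\mu_*$. The meeting time is a function of the idle arm's count and empirical mean. The noise of the optimal arm blurs it by only about $\sqrt t$ steps. A discrete arm with $O(\log t)$ samples has few possible empirical means, so most steps cannot be meeting times.

Accordingly, we define the *timetable* $\mathcal T_i$ of a discrete suboptimal arm $i$. It consists of all steps $t$ such that
$$\Big|x+\sqrt{2\ell(t)/n}-\mu_*\Big|\le11\sqrt{\ell(t)/t}$$
for some $1\le n<64\ell(t)/\Delta^2$ and some possible value $x$ of $\Sigma_{i,n}/n$. This set depends on the instance but not on the observed rewards.

**Theorem 2.** *If the reward of the suboptimal arm $i$ takes $d$ values, then*
$$|\mathcal T_i\cap[1,T]|=O\big(\sqrt T\log^{d+3/2}T\big),$$
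*and $\mathbb P(A_t=i)\le Ct^{-1}e^{-c\sqrt{\log t}}$ for all $t\notin\mathcal T_i$. In particular, almost surely all but finitely many plays of arm $i$ occur in $\mathcal T_i$. Moreover,*
$$\limsup_{t\to\infty}\ \sqrt t\,\log^{d+3/2}(t)\ \mathbb P(A_t=i)>0 .$$

Thus for a Bernoulli arm, $t\,\mathbb P(A_t=i)$ tends to zero along a set of density one and is nevertheless unbounded.

### 3.2 Regret Bounds

We first determine when UCB1 satisfices at all levels.

**Theorem 3.** *We have $R^S_\infty<\infty$ for every $S<\mu_*$ if and only if the optimal arm is noisy or all suboptimal arms are noisy.*

The next result gives the price of the timetable.

**Theorem 4.** *If the optimal arm is noisy, then $\rho_t=O(t^{-1/2}\log^4t)$ and*
$$\Lambda+\sum_{i\ne*\text{ discrete}}\frac2{\Delta_i}\ \le\ \liminf_{\varepsilon\to0}\frac{R_\infty^S}{\log(1/\varepsilon)}\ \le\ \limsup_{\varepsilon\to0}\frac{R_\infty^S}{\log(1/\varepsilon)}\ \le\ \Lambda+\sum_{i\ne*\text{ not smooth}}\frac2{\Delta_i}.$$
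*If in addition some suboptimal arm is discrete, then $T_S=\varepsilon^{-2+o(1)}$.*

**Discussion.** The two bounds coincide when every suboptimal arm is smooth or discrete. A smooth arm then contributes exactly $2/\Delta_i$, and a discrete arm exactly $4/\Delta_i$.

The loss can be removed by making the data noisier. A Bernoulli reward plus independent uniform noise on $[-h,h]$, where $0<h\le1/2$, is smooth. It also satisfies our sub-Gaussian assumption by Hoeffding's lemma. Corollary 1, Theorem 4 and Lemma 4 below therefore give the following.

**Corollary 2.** *For Bernoulli arms with means in $(0,1)$, UCB1 has $R^S_\infty\sim2\Lambda\log(1/\varepsilon)$ and $T_S=\varepsilon^{-2+o(1)}$. If such noise is added to each observation, then $R^S_\infty\sim\Lambda\log(1/\varepsilon)$ and $T_S\sim\Lambda/\varepsilon$. In both cases $R_T\sim\Lambda\log T$.*

### 3.3 Proofs

#### 3.3.1 Preliminaries

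We use the following classical facts (for P2 and P4 see Petrov, 1975). Let $\varphi_j$ be the centered normal density with the variance of arm $j$.

- **(P1)** $\mathbb P(\pm(\Sigma_{j,n}-n\mu_j)\ge x)\le e^{-x^2/2n}$ for $x\ge0$.
- **(P2)** (Kolmogorov–Rogozin) If arm $j$ is noisy, then $\mathbb P(\Sigma_{j,n}\in I)\le C(1+|I|)/\sqrt n$ for every interval $I$.
- **(P3)** (Stone, 1965) If arm $j$ is not concentrated on an arithmetic progression, then $\sqrt n\sup_x\mathbb P(\Sigma_{j,n}\in[x,x+h])\to h\varphi_j(0)$ for each $h>0$.
- **(P4)** (Gnedenko) If arm $j$ has a bounded density and $p_n$ is the density of $\Sigma_{j,n}$, then $\sqrt n\,p_n(n\mu_j+x\sqrt n)\to\varphi_j(x)$ uniformly in $x$.
- **(P5)** (Kac's formula; see Spitzer, 1956) A random walk with $W_0=0$ and integrable steps satisfies $\mathbb E\max_{0\le m\le v}W_m=\sum_{m=1}^v\mathbb E[W_m^+]/m$.

From now on $t$ is sufficiently large, and
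$$L=\ell(t),\qquad N=\lceil64L/\Delta^2\rceil,\qquad w=\lceil L^4\rceil,\qquad\delta=t^{-1/3}.$$
For $n\le(K+1)N$ and $t/2\le s\le t$, differentiation gives
$$\frac c{tL}\le\frac{\partial}{\partial s}U_j(n,s)\le\frac C{t\sqrt L}.\tag{1}$$
For $\eta>0$ and $s\ge3$, (P1) gives
$$\mathbb P\big(\exists a:U_*(a,s)\le\mu_*-\eta\big)\le\sum_{a\ge1}e^{-a\eta^2/2-\eta\sqrt{2a\ell(s)}-\ell(s)}\le\frac{2}{\eta^2s}e^{-\eta\sqrt{2\log s}}.\tag{2}$$
The right side is summable in $s$.

Let $E_t$ be the event that

- (a) $U_j(n,t)<\mu_*-\Delta/2$ for all $j\ne*$ and $n\ge N$;
- (b) $U_*(a,t/4)>\mu_*-\Delta/2$ for all $a\ge1$;
- (c) $\big|\sum_{a<m\le a'}(X_{*,m}-\mu_*)\big|\le3\sqrt{(a'-a)L}$ for all $0\le a<a'\le t$.

A failure of (a) requires $\Sigma_{j,n}/n\ge\mu_j+\Delta/4$ for some $n\ge N$. By (P1), conditions (a) and (c) thus fail with probability $O(t^{-2})$. Together with (2),
$$\mathbb P(E_t^c)\le Ct^{-1}e^{-c\sqrt{\log t}}.\tag{3}$$

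Besides the true run of UCB1 we consider *capped runs*. These use the same rewards, but one fixed suboptimal arm is withdrawn after a prescribed number of plays. Lemmas 1–3 hold for all these runs, with the same constants. We write $Y_s=U_*(n_*(s-1),s)$ for the current index of the optimal arm.

**Lemma 1.** *The following holds on $E_t$. In the steps $[t/4,t]$, a suboptimal arm is played only while its count is below $N$. Hence there are fewer than $KN$ such plays, and $n_*(s-1)\ge t/5$ for $s\geq t/2$. Further, let $t/5\le a\le a'\le t$ and $t/2\le s\le s'\le t$, with $a'-a\le s'-s$. Then*
$$|U_*(a,s)-\mu_*|\le10\sqrt{L/t},\tag{4}$$
$$U_*(a',s')-U_*(a,s)=\frac1a\sum_{a<m\le a'}(X_{*,m}-\mu_*)+O\big((s'-s)\sqrt L\,t^{-3/2}\big).\tag{5}$$

*Proof.* The first part follows from (a), (b) and the monotonicity of $\ell$. Put $e_a=\Sigma_{*,a}/a-\mu_*$. By (c), $|e_a|\le3\sqrt{5L/t}$, while the bonus is at most $\sqrt{10L/t}$. This proves (4). For (5), use
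$$e_{a'}-e_a=\frac1a\sum_{a<m\le a'}(X_{*,m}-\mu_*)-\frac{a'-a}{a}e_{a'},$$
and note that both partial derivatives of $\sqrt{2\ell(s)/a}$ are $O(\sqrt L\,t^{-3/2})$. ∎

We call a pair $(j,m)$ with $j\ne*$ and $m<N$ *tied at step $r$* if $|U_j(m,r)-Y_r|\le L/t$.

**Lemma 2.** *On $E_t$, suppose that arm $j\ne*$ is played at a step $s\in[t-w,t]$. Let $r$ be the last step before $s$ at which $*$ is played, and let $m=n_j(r)$. Then $s-r\le KN$, the pair $(j,m)$ is tied at $r$, and $|U_j(m,t)-\mu_*|\le11\sqrt{L/t}$.*

*Proof.* Lemma 1 gives $s-r\le KN$ and $m<N$. Let $s'$ be the first play of $j$ after $r$. Then $U_j(m,r)\le Y_r$ and $U_j(m,s')\ge Y_{s'}$. From $r$ to $s'$ the optimal arm receives just one sample. By (1), (5) and (c), both indices therefore change by $O(\sqrt L/t)$, so the pair is tied. The last claim follows from (1) and (4). ∎

**Lemma 3.** *Let the optimal arm be noisy and $3t/4\le r\le t$. The probability that $E_t$ holds and some pair is tied at $r$ is $O(L^3/\sqrt t)$.*

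*Proof.* Condition on all rewards of the suboptimal arms and on the run up to step $v=\lceil t/2\rceil$. The unused rewards of the optimal arm are still i.i.d. On $E_t$, the index $Y_r$ involves the next $r-1-v-b\ge t/5$ of them, for some $0\le b<KN$. For fixed $j,m,b$, a tie confines their sum to a given interval of length at most $2L$. Apply (P2) and sum over the $O(L^2)$ triples. ∎

The next lemma is standard (cf. Chapter 8 of Lattimore & Szepesvári, 2020). We include a proof that covers our assumptions.

**Lemma 4.** *For every $i\ne*$, $\mathbb E\,n_i(t)\sim2\log(t)/\Delta_i^2$.*

*Proof.* Fix $0<\eta<\Delta_i/2$. If arm $i$ is played at step $s\le t$ with count $n>2L/(\Delta_i-2\eta)^2$, then $Y_s\le\mu_*-\eta$ or $\Sigma_{i,n}/n\ge\mu_i+\eta$. By (2) and (P1), the expected number of such plays is bounded.

Conversely, on $E_t$ the optimal arm is played at some step in $[t/2,t]$. By (4), some $n\le n_i(t)$ then has $U_i(n,t/2)\le\mu_*+\eta$. For each $n\le2\ell(t/2)/(\Delta_i+2\eta)^2$, this has probability at most $\exp(-\ell(t/2)\eta^2/(\Delta_i+2\eta)^2)$. Hence $n_i(t)>2\ell(t/2)/(\Delta_i+2\eta)^2$ with probability tending to one. Let $\eta\to0$. ∎

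Finally, for a fixed suboptimal arm $i$ we put
$$\nu=\frac{2L}{\Delta_i^2},\qquad b(x)=x\mu_*-\sqrt{2Lx},\qquad Z_n=\Sigma_{i,n}-b(n)=n\big(U_i(n,t)-\mu_*\big),$$
and $\mathcal W_M=\{n:|n-\nu|\le M\sqrt\nu\}$. Since $\mathbb EZ_n=\Delta_i\sqrt n(\sqrt\nu-\sqrt n)$, (P1) gives
$$\mathbb P(Z_n\le1\text{ for some }1\le n\le\nu/2)\le Ce^{-cL}.\tag{6}$$
For $n\ge\nu/2$ we have
$$|\mathbb EZ_n|\ge\Delta_i|n-\nu|/3\qquad\text{and}\qquad\mathbb E[Z_{n+1}-Z_n]\le-\Delta_i/4.\tag{7}$$

#### 3.3.2 Proof of Theorem 2

By Lemma 2, the event $E_t\cap\{A_t=i\}$ is possible only for $t\in\mathcal T_i$. The claims about steps outside $\mathcal T_i$ follow from (3) and the Borel–Cantelli lemma.

For the steps in $[t/2,t]$, at most $N^d$ pairs $(n,x)$ occur in the definition of $\mathcal T_i$. By the lower bound in (1), each pair accounts for $O(\sqrt{L/t}\cdot tL)$ steps. Hence
$$|\mathcal T_i\cap[t/2,t]|=O(\sqrt t\,L^{d+3/2}),$$
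and summing over dyadic intervals bounds the size of $\mathcal T_i\cap[1,T]$.

If the limit superior in the theorem were zero, the expected number of plays of arm $i$ in $[t/2,t]$ would tend to zero. Then $\mathbb E\,n_i(T)=o(\log T)$, contradicting Lemma 4. ∎

#### 3.3.3 Proof of Theorem 3

The $S$-regret is finite for all $S<\mu_*$ if and only if $\rho_t\to0$. We distinguish three cases.

**The optimal arm is noisy.** By Lemma 2, on $E_t$ a suboptimal play at $t$ requires a tie at one of the preceding $KN$ steps. Lemma 3 and (3) give
$$\mathbb P(A_t\ne*)=O(L^4/\sqrt t).\tag{8}$$

**All suboptimal arms are noisy.** Fix $i\ne*$. By Lemma 2, $E_t\cap\{A_t=i\}$ implies $|Z_n|\le\delta$ for some $n<N$. By (6), (7) and Kolmogorov's maximal inequality, the probability that this happens for some $n\notin\mathcal W_M$ is at most $C/M^2+o(1)$. It remains to show, for fixed $M$, that
$$\sum_{n\in\mathcal W_M}\mathbb P(|Z_n|\le\delta)\to0.\tag{9}$$
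If (P3) applies, then each of the $O(\sqrt\nu)$ terms is uniformly $o(\nu^{-1/2})$, because $\delta\to0$.

Otherwise the rewards lie in a set $x_0+h\mathbb Z$ with $h>0$. Put $g(x)=(b(x)-xx_0)/h$, so that $g''$ is positive and of order $1/L$ on the range of $\mathcal W_M$. The $n$-th term in (9) vanishes unless $g(n)$ is within $\delta/h$ of an integer. Suppose this holds for $n_1<n_2<n_3$ in $\mathcal W_M$ with $n_3-n_1\le L^{1/4}$. For some intermediate point $y$,
$$(n_3-n_2)g(n_1)-(n_3-n_1)g(n_2)+(n_2-n_1)g(n_3)=\tfrac12(n_2-n_1)(n_3-n_2)(n_3-n_1)\,g''(y).$$
The right side lies between $c/L$ and $CL^{-1/4}$. The left side is within $O(L^{1/4}\delta)=o(1/L)$ of an integer, which is impossible. So only $O(L^{1/4})$ terms in (9) are nonzero. Each is $O(L^{-1/2})$ by (P2), and (9) follows.

**The optimal arm and some arm $i\ne*$ are deterministic.** For large $n$, choose $t$ so that $t-1$ is the first step $s$ with
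$$U_i(n,s)\ge\mu_*+\sqrt{2\ell(s)/s}.$$
Then $n<t$ and $n<N$. Since always $Y_s\ge\mu_*+\sqrt{2\ell(s)/s}$, we have $n_i(t-2)\le n$. As $\ell(s)/s$ is eventually decreasing, (1) gives
$$U_i(n,t)\ge\mu_*+\sqrt{2L/t}+c/(tL).$$

By Lemma 4 and Markov's inequality, $n_*(t-1)\ge t-t^{1/4}$ with probability tending to one. In that case
$$Y_t\le\mu_*+\sqrt{2L/t}+C\sqrt L\,t^{-5/4}<U_i(n,t).$$
Since $U_i(m,t)$ decreases in $m$, the optimal arm is then not played at both $t-1$ and $t$. Thus $\rho_{t-1}+\rho_t\ge\Delta-o(1)$ along an infinite sequence of steps. ∎

#### 3.3.4 Proof of Theorem 4

The bound on $\rho_t$ is (8). Fix $0<\eta<1$. Let $\kappa_i=1$ if arm $i$ is smooth and $\kappa_i=2$ otherwise. For small $\varepsilon$, Theorem 1 and (8) give $\Delta_i\mathbb P(A_t=i)\le\varepsilon/K$ for all $t>\varepsilon^{-\kappa_i-\eta}$. By Lemma 4,
$$R^S_\infty\le\sum_{i\ne*}\sum_t\Big(\Delta_i\mathbb P(A_t=i)-\frac\varepsilon K\Big)^+\le(1+o(1))\sum_{i\ne*}\frac{2(\kappa_i+\eta)}{\Delta_i}\log\frac1\varepsilon .$$

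For the lower bound, let $V$ consist of all steps up to $1/\varepsilon$, together with all steps up to $\varepsilon^{-2+\eta}$ that lie in some timetable. By Theorem 2, $|V|=O(1/\varepsilon)$, and a discrete arm has a bounded expected number of plays outside its timetable. Lemma 4 yields
$$R^S_\infty\ge\sum_{t\in V}\rho_t-\varepsilon|V|\ge(1-o(1))\Big(\Lambda+(1-\eta)\sum_{i\ne*\text{ discrete}}\frac2{\Delta_i}\Big)\log\frac1\varepsilon .$$
Letting $\eta\to0$ proves both bounds.

Finally, (8) gives $T_S\le\varepsilon^{-2+o(1)}$. If $i\neq *$ is discrete, then $\mathcal T_i\cap(\varepsilon^{-2+2\eta},\varepsilon^{-2+\eta}]$ has $o(1/\varepsilon)$ elements. The sum of $\rho_t$ over this set tends to infinity by Theorem 2 and Lemma 4. One of its elements therefore has $\rho_t>\varepsilon$, so $T_S\ge\varepsilon^{-2+2\eta}$ for small $\varepsilon$. ∎

## 4 Conclusion

UCB1 does not randomize, so any unpredictability in its exploration must come from the rewards. Smooth rewards supply enough of it for the Lai–Robbins rate to hold step by step. Discrete rewards do not, and this doubles the leading term of the $S$-regret.

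Our results are asymptotic and assume a unique optimal arm. We leave open finite-time versions, the exact logarithmic factors in Theorem 2, and the leading constant for arms that are neither smooth nor discrete.

## A Proof of Theorem 1

We use only Section 3.3.1. Write $X_m=X_{i,m}$, $\Sigma_m=\Sigma_{i,m}$ and $E=E_t$, and let $p$ and $p_m$ be the densities of $X_1$ and $\Sigma_m$. Throughout,
$$u=t-w,\qquad1\le n<N,\qquad0\le k<KN,\qquad r=t-k-1.$$
A quantity is *negligible* if it is $O(t^{-1}L^{-a})$ for every $a$, uniformly in $n$ and $k$. By (3), $\mathbb P(E^c)$ is negligible. A sum of $O(L^2)$ negligible terms is $o(1/t)$.

Let $B_{n,k}$ be the event that $A_t=i$, that the last play of $*$ before $t$ is at step $r$, and that $n_i(r)=n$. These events are disjoint, and by Lemma 2 they cover $E\cap\{A_t=i\}$. Thus
$$\mathbb P(A_t=i)=\sum_{n,k}\mathbb P(B_{n,k})+o(1/t).\tag{10}$$

### A.1 Describing a Burst

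The *$n$-capped run* withdraws arm $i$ after its $n$-th play. It agrees with the true run until the latter plays $i$ for the $(n+1)$-st time. Its choices do not depend on $X_n,X_{n+1},\dots$.

In this run, let $Y^n_s$ be the index of the optimal arm and let $a_n$ be the number of plays of $*$ before step $u$. Let $O_n$ be the event that the $n$-th play of $i$ occurs before step $u$. For $u\le s\le t$ put
$$G_n(s)=n\,U_*(a_n+s-u,s)-\sqrt{2n\ell(s)}.$$
If only $*$ is played in $[u,s)$, this is the value that $\Sigma_n$ must exceed for arm $i$ to overtake $*$ at step $s$. Define
$$I_{n,k}=\Big\{x:G_n(r+1)<x<\min_{u\le s\le r}G_n(s)\Big\},\qquad Q_{n,k}=\{Z_{n+a}>Z_n\text{ for }1\le a\le k\},$$
$$D_{n,k}=O_n\cap\{\Sigma_n\in I_{n,k}\}\cap Q_{n,k}.$$
By (1) and (4), on $E$ we have, in every run,
$$\big|m(U_i(m,s)-Y_s)-Z_m\big|<\delta\qquad\text{and}\qquad|G_n(s)-b(n)|<\delta.\tag{11}$$
The first bound holds for $m\le(K+1)N$ and $s\in[t-2w,t]$, and the second for $s\in[u,t]$.

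We also need the event
$$F=\{U_*(a,\max\{a,\nu/2\})\ge\mu_*\text{ for all }a\ge1\}.$$
By the law of the iterated logarithm, almost surely $U_*(a,a)\ge\mu_*$ for all but finitely many $a$. As $\nu\to\infty$, it follows that $\mathbb P(F)\to1$. On $F$, every run has $Y_s\ge\mu_*$ for $s\ge\nu/2$. In particular,
$$F\subset F_n:=\{Y^n_s\ge\mu_*\text{ for all }\nu/2\le s<u\}.$$

**Lemma 5.** *Outside an event of negligible probability, $B_{n,k}\subset D_{n,k}$, and also $D_{n,k}\cap F_n\subset B_{n,k}$ if $n\ge\nu/2$.*

*Proof.* Let $H_n$ be the event that

- in the $n$-capped run, no pair is tied at a step in $[u-KN,t]$, except possibly pairs $(i,m)$ with $m\ge n$; and
- $|Z_{n+a}-Z_n|>2\delta$ for $1\le a\le KN$.

This event does not depend on $X_n$. By Lemma 3 and the boundedness of $p$,
$$\mathbb P(H_n^c)\le\mathbb P(E^c)+O(wL^3/\sqrt t)+O(N\delta)\le t^{-1/4}.$$
On $E\cap B_{n,k}$, Lemma 2 places $\Sigma_n$ within $NL/t$ of $nY^n_r-\sqrt{2n\ell(r)}$. On $E\cap D_{n,k}$, it is within $|G_n(r)-G_n(r+1)|\le NL/t$ of $G_n(r)$, by (1), (5) and (c). Neither center depends on $X_n$. Integrating over $X_n$ first gives
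$$\mathbb P\big(E\cap(B_{n,k}\cup D_{n,k})\cap H_n^c\big)=O(L^2t^{-5/4}).$$

We may therefore work on $E\cap H_n$, and discard the null event that $\Sigma_n$ equals some $G_n(s)$. Lemma 2 then has two consequences.

(i) The $n$-capped run plays only $*$ in $[u,t]$.

(ii) If the true run agrees with it up to step $r$, then after $r$ the true run plays only $i$ until it returns to $*$ or passes step $t$.

*Suppose that $B_{n,k}$ holds.* The two runs agree up to step $r$. By (i), $O_n$ holds and $\Sigma_n<G_n(s)$ for $u\le s\le r$. By (ii), arm $i$ is played at steps $r+1,\dots,t$. The first of these plays gives $\Sigma_n>G_n(r+1)$. Hence $\Sigma_n\in I_{n,k}$, and $|Z_n|<\delta$ by (11). The remaining plays give $Z_{n+a}>-\delta$ for $1\le a\le k$, again by (11). So $Z_{n+a}-Z_n>-2\delta$, and on $H_n$ this implies $Q_{n,k}$.

*Suppose that $D_{n,k}\cap F_n$ holds and $n\ge\nu/2$.* We claim that $U_i(n,s)<Y^n_s$ for all $\nu/2\le s\le r$.

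- For $s\ge u$, this follows from (i) and $\Sigma_n\in I_{n,k}$.
- For $t/2\le s<u$, (1), (5) and (c) give
$$U_i(n,r)-U_i(n,s)\ge\frac{c(r-s)}{tL},\qquad|Y^n_r-Y^n_s|\le\frac{C\sqrt{(r-s)L}}t .$$
The first bound exceeds the second because $r-s\ge L^4/2$. So the claim at $r$ implies the claim at $s$.
- For $s<t/2$, (1) and (4) give $U_i(n,s)\le U_i(n,r)-c/L<\mu_*\le Y^n_s$.

The $n$-th play of $i$ occurs no earlier than step $n\ge\nu/2$. By the claim, the two runs thus agree up to step $r$, where $*$ is played and $n_i(r)=n$. At step $r+1$, arm $i$ has a larger index than $*$, so by (ii) it is played. For $1\le a\le k$ we have $Z_{n+a}>Z_n+2\delta>\delta$. By (11), (ii) and induction, arm $i$ is also played at step $r+1+a$. Hence $B_{n,k}$ holds. ∎

### A.2 Averaging over the Optimal Arm

Let $O$ denote either $O_n$ or $O_n\cap F_n$. The event $Q_{n,k}$ depends only on $X_{n+1},\dots,X_{n+k}$. Therefore
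$$\mathbb P(D_{n,k}\cap O)=\mathbb P(Q_{n,k})\ \mathbb E\Big[\mathbf 1_O\int_{I_{n,k}}p(x-\Sigma_{n-1})\,dx\Big].\tag{12}$$
Put $\xi_n=b(n)-\Sigma_{n-1}$. Let $\overline p(x)$ and $\underline p(x)$ be the supremum and infimum of $p$ on $(x-\delta,x+\delta)$. The integral in (12) is always at most 1. On $E$ it lies between $|I_{n,k}|\,\underline p(\xi_n)$ and $|I_{n,k}|\,\overline p(\xi_n)$, by (11).

To find the length of $I_{n,k}$, set
$$\gamma_n=\ell'(t)\sqrt{\frac n{2L}},\qquad\theta_n=\frac n{\max\{a_n,t/5\}},\qquad W_m=m\gamma_n-\theta_n\sum_{a=1}^m(X_{*,a_n+a}-\mu_*).$$
On $E$, (5) and a Taylor expansion of $\sqrt{2n\ell(s)}$ give
$$G_n(u+m)=G_n(u)-W_m+O(t^{-4/3})\qquad(0\le m\le w).$$
With $v=w-k$, it follows that on $E$
$$|I_{n,k}|=\lambda_{n,k}+O(t^{-4/3}),\qquad\text{where}\quad\lambda_{n,k}=\max_{0\le m\le v}W_m-\max_{0\le m<v}W_m .$$
As $\lambda_{n,k}\le|W_v-W_{v-1}|$, we have $\mathbb E\lambda_{n,k}^2=O(L^2/t^2)$. By Cauchy–Schwarz, $\mathbb E[\lambda_{n,k}\mathbf 1_{E^c}]$ is negligible.

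Let $\mathcal F_n$ be generated by $X_1,\dots,X_{n-1}$, all rewards of the other suboptimal arms, $a_n$, and $X_{*,1},\dots,X_{*,a_n}$. Then $O$, $\xi_n$ and $\theta_n$ are $\mathcal F_n$-measurable. Given $\mathcal F_n$, the unused rewards of the optimal arm are i.i.d. So $W$ is a random walk whose steps have mean $\gamma_n$ and variance at most $\theta_n^2$. By (P5),
$$\mathbb E[\lambda_{n,k}\mid\mathcal F_n]=\frac{\mathbb E[W_v^+\mid\mathcal F_n]}{v}\in\Big[\gamma_n,\ \gamma_n+\frac{\theta_n}{\sqrt v}\Big].$$
Here $\theta_n/\sqrt v=O(\gamma_n/L)$, and $t\gamma_n\sim\sqrt{n/2L}$ uniformly in $n$.

Put $q_n=\sum_{k<KN}\mathbb P(Q_{n,k})$. Combining these estimates with (10), Lemma 5 and (12), and then using $F\subset F_n$, we obtain
$$t\,\mathbb P(A_t=i)\le(1+o(1))\sum_{n<N}\sqrt{\frac n{2L}}\;q_n\,\mathbb E\big[\mathbf 1_{O_n}\overline p(\xi_n)\big]+o(1),\tag{13}$$
$$t\,\mathbb P(A_t=i)\ge(1-o(1))\sum_{\nu/2\le n<N}\sqrt{\frac n{2L}}\;q_n\,\mathbb E\big[\mathbf 1_{O_n\cap F}\,\underline p(\xi_n)\big]-o(1).\tag{14}$$

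### A.3 Atypical Counts

By (P4), $\|p_m\|_\infty\le C/\sqrt m$. For $m\ge2$, split $\Sigma_m$ into two halves. If their sum is $y$, one half deviates from its mean by at least $|y-m\mu_i|/2$. In the convolution integral, apply (P1) to that half and the uniform density bound to the other. This gives
$$p_m(y)\le Cm^{-1/2}e^{-c(y-m\mu_i)^2/m},$$
which also holds for $m=1$ by smoothness. We convolve with $\overline p(x)\le Ce^{-cx^2}$ and use $b(n)-n\mu_i=\Delta_i\sqrt n(\sqrt n-\sqrt\nu)$ to get
$$\mathbb E\,\overline p(\xi_n)\le Cn^{-1/2}e^{-c(\sqrt n-\sqrt\nu)^2}\qquad(n\ge1).$$

Since $q_n\le KN$, the terms of (13) with $n<\nu/2$ sum to $o(1)$. For $n\ge\nu/2$, (7) and (P1) give
$$\mathbb P(Q_{n,k})\le e^{-k\Delta_i^2/32},\tag{15}$$
so $q_n\le C$. Hence the terms of (13) with $n\notin\mathcal W_M$ sum to at most $Ce^{-cM^2}+o(1)$.

### A.4 Typical Counts

Fix $M$ and write $n=\nu+x\sqrt\nu$ with $|x|\le M$. All estimates below are uniform in $x$.

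By smoothness and dominated convergence, $\int(\overline p-\underline p)\to0$. Consequently
$$\mathbb E[(\overline p-\underline p)(\xi_n)]\le\|p_{n-1}\|_\infty\int(\overline p-\underline p)=o(\nu^{-1/2}).$$
On $\mathcal W_M$ we may thus replace $\overline p$ and $\underline p$ by $p$ in (13) and (14).

Define the finite measure $\mathbb P_n(D)=\mathbb E[\mathbf 1_D\,p(\xi_n)]$. We have $\mathbb P_n(E^c)\le C\,\mathbb P(E^c)$. As $F$ depends only on the optimal arm, $\mathbb P_n(F^c)=\mathbb P(F^c)\,p_n(b(n))$. Both quantities are $o(\nu^{-1/2})$. Next,
$$E\cap\{Z_m>\delta\text{ for }1\le m<n\}\subset O_n,\qquad O_n\cap F\subset\{Z_m\ge0\text{ for }\nu/2\le m<n\}.\tag{16}$$
For the first inclusion, on $E$ the capped run plays $*$ at some step in $[u-KN,u)$. If arm $i$ then had count $m<n$, (11) would give $Z_m<\delta$. For the second, arm $i$ is played with count $m$ at some step $s\in(m,t]$, and then $U_i(m,t)\ge U_i(m,s)\ge Y_s\ge\mu_*$.

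Reading the increments backwards from $\Sigma_n=b(n)$ is a linear change of variables with unit Jacobian. For $1\le J<n$ and a Borel set $B\subset\mathbb R^J$, it gives
$$\mathbb P_n\big((Z_{n-a})_{a=1}^J\in B\big)=\mathbb E\Big[\mathbf 1\big\{(b(n)-b(n-a)-\Sigma_a)_{a=1}^J\in B\big\}\;p_{n-J}(b(n)-\Sigma_J)\Big].\tag{17}$$
Let $\Gamma_a=\Sigma_a-a(\mu_*-\Delta_i/2)$. This random walk has continuously distributed steps with mean $-\Delta_i/2$. For fixed $a$ we have $b(n)-b(n-a)-\Sigma_a\to-\Gamma_a$. Also $(b(n)-n\mu_i)/\sqrt n=\Delta_ix/2+o(1)$. For fixed $J$, (17), (P4) and dominated convergence therefore yield
$$\sqrt\nu\;\mathbb P_n(Z_{n-a}>\delta\text{ for }1\le a\le J)=\mathbb P(\Gamma_1,\dots,\Gamma_J<0)\,\varphi_i(\Delta_ix/2)+o(1).$$
The same holds with $Z_{n-a}\ge0$ in place of $Z_{n-a}>\delta$.

The earlier constraints in (16) matter little. For $n-a\ge\nu/2$, (17), (7) and (P1) give
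$$\mathbb P_n(Z_{n-a}\le\delta)\le C\nu^{-1/2}e^{-ca}.$$
By (6), the event that $Z_m\le\delta$ for some $1\le m<\nu/2$ has $\mathbb P_n$-measure at most $Ce^{-cL}$. Letting first $t\to\infty$ and then $J\to\infty$, we conclude from (16) that both $\sqrt\nu\,\mathbb P_n(O_n)$ and $\sqrt\nu\,\mathbb P_n(O_n\cap F)$ equal
$$\alpha\,\varphi_i(\Delta_ix/2)+o(1),\qquad\text{where}\quad\alpha=\mathbb P(\Gamma_a<0\text{ for all }a\ge1).$$

The forward increments $(Z_{n+a}-Z_n)_{a\le k}$ converge in law to $(\Gamma_a)_{a\le k}$. By (15) and dominated convergence,
$$q_n\to q:=\sum_{k\ge0}\mathbb P(\Gamma_1,\dots,\Gamma_k>0).$$
Reversing the first $k$ steps shows that $\alpha\,\mathbb P(\Gamma_1,\dots,\Gamma_k>0)$ is the probability that $(\Gamma_a)_{a\ge0}$ attains its maximum at $k$. Almost surely the maximum is attained at exactly one time, so $\alpha q=1$.

Finally, $\sqrt{n/2L}\to1/\Delta_i$ on $\mathcal W_M$. The parts of (13) and (14) with $n\in\mathcal W_M$ are therefore, up to $o(1)$, Riemann sums of mesh $\nu^{-1/2}$ for
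$$\frac1{\Delta_i}\int_{-M}^M\varphi_i(\Delta_ix/2)\,dx .$$
As $M\to\infty$, this expression tends to $2/\Delta_i^2$, while the remaining terms vanish by Section A.3. ∎
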